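# Optimally Sparse Polynomial Estimators via Signed Expander Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many terms a polynomial needs to approximate an objective $h(g(\mathbf x))$ within $\varepsilon$ on the Boolean cube, where $g$ is a multilinear function with $N$ terms. Such polynomials replace sampling in the continuous greedy algorithm, and the Taylor construction used for this purpose has $N^{O(\log(1/\varepsilon))}$ terms. We show that, for analytic non-polynomial $h$, the optimal exponent of $1/\varepsilon$ is exactly $\pi/\vartheta$. Here $\vartheta\le\pi/2$ is the angle of the widest lens in the complex plane to which $h$ extends. Our construction is deterministic and has size linear in $N$, while our lower bound allows any polynomial dependence on $N$. Analyticity is necessary for estimators of polynomial size, and the exponent never lies strictly between $0$ and $2$. It equals $2$ for the utilities used in influence maximization and cache networks.

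## 1 Introduction

The continuous greedy algorithm [5] maximizes a monotone submodular function over a matroid within a factor $1-1/e$, and its stochastic variant [14] handles objectives $f=\mathbb E_{z\sim P}[f_z]$. Both need gradients of a multilinear relaxation, which are usually estimated by sampling sets. Özcan and Ioannidis [15] avoid this sampling when $f_z=h\circ g_z$ with $g_z$ multilinear. They replace $h$ by a Taylor polynomial, expand, and read off the relaxation term by term.

The bias of their estimator falls exponentially with the degree $L$. Its cost, however, is the number of terms. If $g_z$ has $N$ terms, the expansion has up to $\binom{N+L}{L}$. This is polynomial for a constant bias. The gradient error bound of [15] is $2\sqrt n$ times the bias, so one wants an inverse polynomial bias, and then the size is quasi-polynomial.

We ask for the smallest possible number of terms. Is the growth above an artifact of Taylor expansion? Could another construction handle every concave $h$, or improve on the $\varepsilon^{-2}$ rate of sampling? Our contributions are as follows.

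- We determine the optimal exponent of $1/\varepsilon$ for every analytic $h$. The *degree* of an approximation is classically governed by ellipses around the interval. The *number of terms* is governed by lenses.
- We approach this exponent with a deterministic construction of size linear in $N$. All examples of [15] get $O(N\varepsilon^{-2-\gamma})$ terms, for any fixed $\gamma>0$.
- We prove that polynomial size forces $h$ to be analytic in the interior of its interval, and that an exponent below $2$ forces $h$ to be a polynomial. Both statements hold already for coverage functions.
- We deduce a deterministic maximization algorithm whose running time is polynomial in $1/\varepsilon$.

## 2 Related Work

Taylor estimators were introduced for cache networks by Mahdian et al. [13], extended to compositions of analytic and multilinear functions by Özcan et al. [16], and brought to the stochastic setting in [15]. Buchbinder and Feldman [3] maximize any monotone submodular function over a matroid deterministically within $1-1/e-\varepsilon$, in time exponential in $1/\varepsilon$.

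A polynomial can be sparsified by sampling its terms, as in Bruck and Smolensky [2] and the random features of Kar and Karnick [9]. If the Taylor coefficients of $h$ are absolutely summable, this gives $O(n/\varepsilon^2)$ terms with high probability. For the examples of [15], then, our contribution is the deterministic construction and the matching lower bound.

The construction borrows an idea of Braverman et al. [1]: write an average as a telescoping sum of increasingly accurate sparse averages, multiply out, and discard small products. This line of work on weighted pseudorandom generators (see also [8]) achieves polynomial dependence on $1/\varepsilon$, but to our knowledge not the optimal exponent. Ta-Shma [19] obtains exponent $2+o(1)$ for the different problem of constructing small-bias sets.

Our lower bound passes from a low-rank matrix to a univariate polynomial through the trace norm, in the spirit of Razborov [18]. Udell and Townsend [21] and Budzinskiy [4] bound the entrywise approximate rank of matrices generated by analytic functions, under conditions on their power series. In one variable, it is classical that approximating polynomials with moderate coefficients force analyticity in a lens; see the discussion in [11]. We know of no earlier determination of the exponent, for either the number of terms or the rank.

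## 3 Technical Preliminary

### 3.1 Terms and the Multilinear Relaxation

A *term* is a product $u(\mathbf x)=\prod_{i=1}^n u^{(i)}(x_i)$ of real affine functions of single coordinates. Multiples of monomials in $x_i$, in $1-x_i$, or in $x_i-\frac12$ are terms. On $\{0,1\}^n$, a product of terms is again a term.

An *$\varepsilon$-estimator* of $f:\{0,1\}^n\to\mathbb R$ is a sum of terms $\hat f$ with $|f-\hat f|\le\varepsilon$ on $\{0,1\}^n$. This is the uniform guarantee required in [15, Asm. 3]. Let $G(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}[f(\mathbf x)]$ be the multilinear relaxation, where the $x_i$ are independent bits with means $y_i$. Every term satisfies $\mathbb E_{\mathbf x\sim\mathbf y}[u(\mathbf x)]=u(\mathbf y)$. Hence

$$|G(\mathbf y)-\hat f(\mathbf y)|\le\varepsilon,\qquad |\partial_iG(\mathbf y)-\partial_i\hat f(\mathbf y)|\le2\varepsilon\qquad\text{for all }\mathbf y\in[0,1]^n. \tag{1}$$

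### 3.2 Problem Definition

An *inner function of size $N$* has the form

$$g=\sum_{j=1}^Nw_ju_j,\qquad w_j\ge0,\qquad \sum_jw_j\le1,$$

where the $u_j$ are terms with $|u_j|\le1$ on $\{0,1\}^n$. Every multilinear function has this form after scaling, and the scale can be absorbed into $h$.

**Assumption 1.** *The function $h:[-1,1]\to\mathbb R$ is continuous, and is locally Lipschitz on $(-1,1)$.*

Every continuous concave function satisfies this assumption. Let $T_h(N,\varepsilon)$ be the least $T$ such that $h\circ g$ has an $\varepsilon$-estimator with $T$ terms for every inner function $g$ of size $N$. The *exponent* of $h$ is

$$\alpha(h)=\inf\big\{\alpha>0:\ \exists A,C\ \ \forall N\ge1\ \ \forall\varepsilon\in(0,1],\quad T_h(N,\varepsilon)\le CN^A\varepsilon^{-\alpha}\big\},$$

with $\inf\emptyset=\infty$. We regard $h$ as fixed. Running times count arithmetic operations and evaluations of $h$ and of elementary functions.

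### 3.3 Lenses

For $0<\vartheta\le\pi/2$, the *lens* of angle $\vartheta$ is

$$\mathcal L_\vartheta=\{\tanh(t/2):|\operatorname{Im}t|<\vartheta\}=\Big\{\zeta\in\mathbb C:\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|<\vartheta\Big\}.$$

It is convex and is bounded by two circular arcs from $-1$ to $1$, which pass through $\pm i\tan(\vartheta/2)$. The lens $\mathcal L_{\pi/2}$ is the unit disc.

Let $\vartheta(h)$ be the supremum of those $\vartheta\le\pi/2$ for which $h$ extends holomorphically from $(-1,1)$ to $\mathcal L_\vartheta$. Set $\vartheta(h)=0$ if there are none. We call $h$ *analytic on* a set if it extends holomorphically to a neighborhood of that set. If $h$ is analytic on $[-1,1]$, then $\vartheta(h)>0$.

### 3.4 Two Known Results

**Fact 1 (Ramanujan graphs [12]).** *There are arbitrarily large $d$ with the following property. For some constant $C_d$ and every $m_0\ge1$, there is a $d$-regular graph on $m\in[m_0,C_dm_0]$ vertices whose random walk matrix has norm at most $2/\sqrt d$ on the vectors of mean zero. It can be built deterministically in time $m\operatorname{polylog}m$.*

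These are the graphs $X^{p,q}$ of [12], with $d=p+1$ and primes $q\equiv1\pmod{4p}$. Consecutive such primes have bounded ratio.

**Fact 2 (two-constants theorem [17]).** *Let $I\subset(-1,1)$ be a nondegenerate closed interval. There is a continuous function $\varpi:\mathcal L_\vartheta\to(0,1]$, equal to $1$ on $I$, with the following property. If a polynomial $Q$ satisfies $|Q|\le m$ on $I$ and $|Q|\le M$ on $\mathcal L_\vartheta$, then $|Q|\le m^{\varpi}M^{1-\varpi}$ on $\mathcal L_\vartheta$.*

The function $\varpi$ is the harmonic measure of $I$ in $\mathcal L_\vartheta\setminus I$.

## 4 Main Results

### 4.1 Sparse Polynomial Estimator

We first replace $h$ by a univariate polynomial, chosen to have small coefficients.

**Lemma 1.** *Let $h$ be analytic on $[-1,1]$ and let $0<\vartheta<\vartheta(h)$. There is $\rho>1$ such that, for every $\varepsilon\in(0,1]$, one can compute in time $\operatorname{poly}(1/\varepsilon)$ a real polynomial $p(s)=\sum_{k\le L}c_ks^k$ with $L=O(\log(2/\varepsilon))$ and*

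$$\max_{[-1,1]}|h-p|\le\varepsilon,\qquad |c_k|\le M\rho^{-k},\qquad M=O\big(\varepsilon^{1-\pi/(2\vartheta)}\big).$$

The proof is in App. A. We then approximate $p\circ g$ without expanding it.

**Lemma 2.** *Fix $\rho>1$ and $\alpha>2$. Let $p(s)=\sum_{k\le L}c_ks^k$ satisfy $|c_k|\le M\rho^{-k}$ with $M\ge1$, let $g$ be an inner function of size $N$, and let $\varepsilon\in(0,1]$. Then $p\circ g$ has an $\varepsilon$-estimator with $O(N(M/\varepsilon)^\alpha)$ terms, each a multiple of a product of at most $L$ of the $u_j$. It can be computed deterministically in time $nN\,2^{O(L)}\operatorname{poly}(M/\varepsilon,\log N)$.*

The proof is in App. B. The idea is to view $g^k$ as an average over walks in a complete graph, and to replace each step by a signed sum of walks in an expander. This alone costs a constant factor per step, which would spoil the exponent. We therefore take $B$ steps at a time on a state space that is larger by a constant factor, and pay that cost once per $B$ steps.

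**Theorem 1.** *Let $h$ be analytic on $[-1,1]$ and let $\alpha>\pi/\vartheta(h)$. For every inner function $g$ of size $N$ and every $\varepsilon\in(0,1]$, an $\varepsilon$-estimator of $h\circ g$ with $O(N\varepsilon^{-\alpha})$ terms can be computed deterministically in time $nN\operatorname{poly}(1/\varepsilon,\log N)$. Its terms are multiples of products of the $u_j$. The constants depend only on $h$ and $\alpha$.*

*Proof.* Choose $\vartheta<\vartheta(h)$ and $\alpha'>2$ with $\alpha'\pi/(2\vartheta)\le\alpha$. Apply Lemma 1 and then Lemma 2, each with error $\varepsilon/2$, the latter with exponent $\alpha'$. Since $M/\varepsilon=O(\varepsilon^{-\pi/(2\vartheta)})$, the bound follows. ∎

### 4.2 Matching Lower Bound

Consider the matrix

$$K_N(\mathbf a,\mathbf b)=h\big(\langle\mathbf a,\mathbf b\rangle/N\big),\qquad\mathbf a,\mathbf b\in\{-1,1\}^N.$$

Let $\operatorname{rank}_\varepsilon K_N$ be the least rank of a real matrix within $\varepsilon$ of $K_N$ in every entry. Under the substitution $a_j=2x_j-1$, $b_j=2x_{N+j}-1$, the function $\langle\mathbf a,\mathbf b\rangle/N$ is an inner function of size $N$. Every term becomes a matrix of rank at most one. Thus

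$$T_h(N,\varepsilon)\ge\operatorname{rank}_\varepsilon K_N. \tag{2}$$

**Theorem 2.** *Let $h$ satisfy Asm. 1. Suppose that, for some $A,C,\alpha>0$,*

$$\operatorname{rank}_\varepsilon K_N\le CN^A\varepsilon^{-\alpha}\qquad\text{for all }N\ge1\text{ and }\varepsilon\in(0,1].$$

*Then $\vartheta(h)\ge\min\{\pi/\alpha,\pi/2\}$. If $\alpha<2$, then $h$ is a polynomial.*

The proof is in App. C. Together, the two theorems determine the exponent.

**Theorem 3.** *Let $h$ satisfy Asm. 1.*

1. *If $h$ is a polynomial, then $\alpha(h)=0$.*
2. *If $h$ is analytic on $[-1,1]$ and is not a polynomial, then $\alpha(h)=\pi/\vartheta(h)\in[2,\infty)$.*
3. *Every non-polynomial $h$ satisfies $\alpha(h)\ge\pi/\vartheta(h)$. In particular, $\alpha(h)=\infty$ if $h$ fails to be analytic at some point of $(-1,1)$.*

*Proof.* A polynomial of degree $k$ expands exactly into at most $(N+1)^k$ terms. If $h$ is not a polynomial, then (2) and Thm. 2 show that every admissible $\alpha$ satisfies $\alpha\ge2$, and hence $\vartheta(h)\ge\pi/\alpha$. This proves part 3. Thm. 1 then gives part 2. ∎

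The same proof shows that Thm. 3 holds with $\operatorname{rank}_\varepsilon K_N$ in place of $T_h(N,\varepsilon)$.

Compared with [15, 16], the size drops from $N^{O(\log(1/\varepsilon))}$ to $N\operatorname{poly}(1/\varepsilon)$. On the other hand, exponential decay of the bias in the degree does not yield a worst-case size below the sampling rate $\varepsilon^{-2}$, even at the price of a polynomial factor in $N$.

### 4.3 Deterministic Maximization

An inverse polynomial bias is small enough to guide both continuous greedy and rounding.

**Corollary 1.** *Fix $h$ analytic on $[-1,1]$. Let $f=\mathbb E_{z\sim P}[h\circ g_z]$ be nonnegative, monotone and submodular, where $P$ is an explicitly listed distribution over inner functions. Given a matroid and $\varepsilon\in(0,1]$, a deterministic algorithm finds an independent set $S$ with*

$$f(S)\ge(1-1/e)\,OPT-\varepsilon$$

*in time polynomial in the input size and $1/\varepsilon$.*

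The proof, in App. D, uses only that $f$ is bounded and has estimators computable in polynomial time. It therefore also covers the objectives of Sec. 5. When $P$ can only be sampled, our estimator can replace the Taylor estimator inside stochastic continuous greedy, with bias bounded by (1).

## 5 Problem Examples

Table 1 summarizes the consequences for the examples of [15]. We omit facility location. There $\log(1+\max_iw_i)=\max_i\log(1+w_i)$, so the objective is already an exact sum of $n+1$ terms.

**Table 1.** Estimator sizes, for any fixed $\gamma>0$.

| Problem | Outer function $h(s)$ | Number of terms | Exponent 2 is optimal among |
|---|---|---|---|
| SM | $\log\frac{3+s}{2}$ | $O(N\varepsilon^{-2-\gamma})$ per summand | monomials in $x_i-\frac12$ |
| IM | $\log(2-s)$ | $O(N\varepsilon^{-2-\gamma})$ | arbitrary terms |
| CN | $\bar ss/(1-\bar ss)$ | $O(N\varepsilon^{-2-\gamma})$ | arbitrary terms |

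### 5.1 Data Summarization (SM)

Each summand of the objective has the form $\phi(\sum_ir_ix_i)$, with $r_i\ge0$, $\sum_ir_i\le1$, and $\phi$ concave and nondecreasing. For this monotone submodular class, the formula of Thm. 3 is exact when we expand around the center of the cube.

**Corollary 2.** *Let $\phi$ be analytic on $[0,1]$ and not a polynomial, and put $h(s)=\phi(\frac{1+s}2)$. If terms are restricted to multiples of monomials in $x_i-\frac12$, the optimal exponent for the objectives $\phi(\sum_ir_ix_i)$ is $\pi/\vartheta(h)$.*

*Proof.* For the upper bound, apply Thm. 1 to $g=\sum_ir_i(2x_i-1)-(1-\sum_ir_i)$. For the lower bound, take $r_i=1/N$ and substitute $2x_i-1=a_ib_i$. The objective becomes $K_N$ and each monomial has rank one, so Thm. 2 applies. ∎

The restriction on terms matters here, because $\exp(t\sum_ir_ix_i)$ is a single unrestricted term. Li and Deshpande [10] exploit this fact.

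For $\phi(c)=\log(1+c)$ the exponent is $2$. For a second example, take the smoothed budget $\phi(c)=-\tau^{-1}\log(e^{-\tau c}+e^{-\tau/2})$ with $\tau\ge2\pi$. The nearest singularities of $h$ are $\pm2\pi i/\tau$, so the exponent is

$$\frac{\pi}{2\arctan(2\pi/\tau)}.$$

This takes every value in $[2,\infty)$, and grows like $\tau/4$ as $\phi$ approaches $\min\{c,\frac12\}$.

### 5.2 Influence Maximization (IM)

For a fixed cascade, the fraction of nodes reached is a *coverage function*

$$c(\mathbf x)=\sum_{j=1}^Nw_j\Big(1-\prod_{i\in P_j}(1-x_i)\Big),\qquad w_j\ge0,\quad\sum_jw_j\le1.$$

Then $g=1-c$ is an inner function of size $N+1$, and $\log(1+c)=\log(2-g)$. Since $\log(2-s)$ is holomorphic for $|s|<2$, Thm. 1 gives the size in Table 1. For other concave utilities, analyticity decides whether polynomial size is possible, up to behavior at the endpoints.

**Corollary 3.** *Let $\phi:[0,1]\to\mathbb R$ be continuous, concave and nondecreasing.*

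1. *If $\phi$ is analytic on $[0,1]$, then every $\phi\circ c$ has $\varepsilon$-estimators with $N\operatorname{poly}(1/\varepsilon)$ terms, computable deterministically in polynomial time.*
2. *If every $\phi\circ c$ has $\varepsilon$-estimators with $\operatorname{poly}(N)\,\varepsilon^{-\alpha}$ terms for all $\varepsilon\in(0,1]$, then $\phi$ is analytic on $(0,1)$. If $\alpha<2$, then $\phi$ is a polynomial.*

*Proof.* By Bernstein's theorem [20, Ch. 8], some polynomial of degree $L=O(\log(2/\varepsilon))$ is within $\varepsilon/2$ of $\phi(1-s)$ on $[0,1]$. Being bounded there, it has coefficients of size $2^{O(L)}$. Since $g=1-c$ takes values in $[0,1]$, part 1 follows from Lemma 2 with $\rho=2$ and $M=2^{O(L)}$.

For part 2, fix $\lambda\in(0,1]$ and consider the coverage function on $4N$ variables

$$c=\frac{\lambda}{2N}\sum_{j=1}^N\sum_{\pm}\Big(1-(1-x_{j,\pm})(1-x'_{j,\pm})\Big). \tag{3}$$

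Substitute $1-x_{j,\pm}=(1\pm a_j)/2$ and $1-x'_{j,\pm}=(1\pm b_j)/2$. Every term then has rank at most one, and $c=\lambda(3-s)/4$ with $s=\langle\mathbf a,\mathbf b\rangle/N$. Thm. 2, applied to $h(s)=\phi(\lambda(3-s)/4)$, shows that $\phi$ is analytic on $(\lambda/2,\lambda)$. These intervals cover $(0,1)$. If $\alpha<2$, then $\phi$ is a polynomial on $(\frac12,1)$, and therefore on $[0,1]$. ∎

Example (3) is realized by a network. Take one node for each variable, and $2N$ further nodes that are never seeded. Each of the latter has edges of probability one from one pair $x_{j,\pm},x'_{j,\pm}$. Under the substitution above, the fraction reached is $(7-s)/12$. By Thm. 2, exponent $2$ is optimal for IM.

### 5.3 Cache Networks (CN)

The load on an edge is $\bar sg$, where $g$ is an inner function and $\bar s<1$ is the largest load with empty caches. Up to sign and an additive constant, the objective is $h\circ g$ with $h(s)=\bar ss/(1-\bar ss)$. The only pole lies outside the closed unit disc, so Thm. 1 applies with $\vartheta(h)=\pi/2$.

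For the lower bound, take an edge that lies behind two caches and carries $2N$ equally popular items. Its load is a multiple of the sum of the products in (3), and equals $\bar s(1+s)/4$ after the substitution. By Thm. 2, exponent $2$ is again optimal.

## 6 Conclusions

The optimal exponent of a polynomial estimator is determined by the widest lens to which the outer function extends, and a deterministic construction approaches it. Our results are asymptotic. The constants grow rapidly near the optimal exponent, and we report no experiments. The lower bounds concern uniform estimators and do not limit other ways of evaluating the relaxation.

Two cases remain open. We have not determined the exponent for functions with a singularity at an endpoint. For coverage functions with a general analytic utility, we show that the exponent is finite, but not its value.

## Appendix

### A Proof of Lemma 1

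We map the lens to a strip and truncate a Fourier integral, a standard device in approximation theory.

The function $h$ is holomorphic on the union of $\mathcal L_{\vartheta(h)}$ and two small discs around $\pm1$. This union is a neighborhood of the closure of $\mathcal L_\vartheta$. By compactness, there is $\rho>1$ such that $\tilde h(\zeta)=h(\rho\zeta)$ is also holomorphic near that closure. Let $l$ be the affine function that agrees with $\tilde h$ at $\pm1$, and put

$$F(t)=(\tilde h-l)(\tanh(t/2)).$$

On the strip $|\operatorname{Im}t|\le\vartheta$, the function $F$ is holomorphic and is $O(e^{-|\operatorname{Re}t|})$. Shifting the contour to $\operatorname{Im}t=\pm\vartheta$ gives

$$\widehat F(\xi):=\frac1{2\pi}\int_{\mathbb R}F(t)e^{-i\xi t}\,dt=O(e^{-\vartheta|\xi|}).$$

For $\Omega\ge0$ and $|\zeta|<1$, define

$$H(\zeta)=l(\zeta)+\int_{-\Omega}^{\Omega}\widehat F(\xi)\Big(\frac{1+\zeta}{1-\zeta}\Big)^{i\xi}d\xi.$$

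This function is holomorphic in the unit disc and real on $(-1,1)$. By Fourier inversion, $|H-\tilde h|=O(e^{-\vartheta\Omega})$ on $(-1,1)$. In the disc, the power in the integrand has modulus at most $e^{\pi|\xi|/2}$. Since $\vartheta<\pi/2$, we get $|H|=O(e^{(\pi/2-\vartheta)\Omega})$ there.

Choose $\Omega=\vartheta^{-1}\log(1/\varepsilon)+O(1)$ so that the first error is at most $\varepsilon/3$. The second bound becomes $M=O(\varepsilon^{1-\pi/(2\vartheta)})$. Write $H(s/\rho)=\sum_kc_ks^k$. This series is within $\varepsilon/3$ of $h$ on $[-1,1]$, and Cauchy's estimate gives $|c_k|\le M\rho^{-k}$. Truncating at degree $L=O(\log(2/\varepsilon))$ adds error at most $\varepsilon/3$.

Finally, the $k$-th Taylor coefficient of $((1+\zeta)/(1-\zeta))^{i\xi}$ is a polynomial in $\xi$ of degree at most $k$, bounded by $e^{\pi|\xi|/2}$. So each $c_k$ is an explicit integral in $(\xi,t)$. Its integrand decays exponentially in $t$, and has size and derivatives $\operatorname{poly}(1/\varepsilon)$. Riemann sums compute every $c_k$ within $\varepsilon\rho^{-L}/(3L+3)$ in time $\operatorname{poly}(1/\varepsilon)$. This adds error at most $\varepsilon/3$ and increases $M$ by at most $1$. ∎

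### B Proof of Lemma 2

Put $\beta=1/(\alpha+1)<1/3$. All constants depend only on $\alpha$ and $\rho$.

**Expansions.** A *block* is a square matrix $D(\mathbf x)$ whose entries are sums of terms, together with two numbers:

- a bound $\omega$ on the operator norm of $D(\mathbf x)$ over all $\mathbf x\in\{0,1\}^n$;
- a bound $\kappa\ge1$ on the total number of terms in any row.

An *expansion* of a matrix function $Q$ is a countable family of blocks that sums to $Q$ and has finite *cost* $\sum\omega^{1-\beta}\kappa^\beta$. Finite cost implies $\sum\omega<\infty$, so the sum converges absolutely.

When two blocks are multiplied, their values of $\omega$ and $\kappa$ multiply. Hence costs multiply under products of expansions and add under sums. Scaling by $c$ multiplies the cost by $|c|^{1-\beta}$. A diagonal matrix of terms bounded by $1$ has cost $1$.

**Step 1: the averaging matrix.** Choose $d$ as in Fact 1, large enough that $\lambda=2/\sqrt d$ satisfies

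$$\delta:=\lambda^{1-\beta}d^\beta=2^{1-\beta}d^{(3\beta-1)/2}<1.$$

For a finite set $X$, let $J_X$ be the $X\times X$ matrix with all entries $1/|X|$. Suppose $X$ is the vertex set of a graph from Fact 1, with random walk matrix $W$. Then

$$J_X=\sum_{j\ge0}D_j,\qquad D_0=I,\qquad D_j=W^j-W^{j-1}\quad(j\ge1).$$

We may assign $\omega=2\lambda^{j-1}$ and $\kappa=2d^j$ to $D_j$, so its cost is $2\lambda^{\beta-1}\delta^j$. Thus, for a constant $C_0\ge1$ and every $\ell\ge0$,

$$\operatorname{cost}(J_X)\le C_0,\qquad\operatorname{cost}(J_X-W^\ell)\le C_0\delta^\ell. \tag{4}$$

An arbitrary finite set $Y$ embeds in such a vertex set $X'$ with $|X'|\le C_d|Y|$. Then $J_Y$ is a principal submatrix of $J_{X'}$, scaled by $|X'|/|Y|$. So $J_Y$ has an expansion of cost at most $C_dC_0$, *whatever the size of $Y$*. Put $C_1=(C_dC_0)^2$.

**Step 2: uniform weights.** Let $\rho_0=\sqrt\rho$. Take a graph from Fact 1 whose vertex set $X$ has size $m$ with $N/(1-1/\rho_0)\le m=O(N)$. For each $j$ with $w_j>0$, give $m_j=\lceil w_jm/\rho_0\rceil$ vertices the label

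$$\frac{w_jm}{\rho_0m_j}\,u_j.$$

There are enough vertices, since $\sum_jm_j\le m/\rho_0+N\le m$. Give the remaining vertices the label $0$. The labels form a vector $\psi=(\psi_v)_{v\in X}$ of terms bounded by $1$, with mean $\mu=g/\rho_0$.

**Step 3: taking $B$ steps at a time.** Choose a positive integer $B$, and then a positive integer $\ell$, such that

$$(2C_1)^{1/B}<\rho_0^{1-\beta},\qquad BC_1^BC_0\delta^\ell\le C_1. \tag{5}$$

Let $Y=X\times[d^\ell]^B$, so that $|Y|=O(N)$. For a $Y\times Y$ matrix $Q$, write $\langle Q\rangle=\mathbf 1^{\mathsf T}Q\mathbf 1/|Y|$.

By an expansion of a *scalar* function $\varphi$ we mean an expansion of $\varphi J_Y$. Since $J_Y^2=J_Y$, costs of scalar functions also multiply under products. Since $J_YQJ_Y=\langle Q\rangle J_Y$,

$$\operatorname{cost}(\langle Q\rangle)\le C_1\operatorname{cost}(Q). \tag{6}$$

For $v\in X$ and $e\in[d^\ell]$, let $v[e]$ be the endpoint of the $e$-th walk of length $\ell$ from $v$. Define diagonal matrices $U$ and $\Pi_t$, for $0\le t\le B$, whose entries at $(v,e_1,\dots,e_B)$ are $\psi_v$ and $\prod_{i\le t}\psi_{v[e_i]}$, respectively. Each has cost $1$. Averaging over $e_1,\dots,e_B$ gives

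$$\nu_t:=\langle\Pi_t\rangle=\frac1m\sum_v\big((W^\ell\psi)_v\big)^t.$$

The vector $\big((J_X-W^\ell)\otimes I\big)U\mathbf 1$ has entry $\mu-(W^\ell\psi)_v$ at $(v,e_1,\dots,e_B)$. Therefore

$$\mu\nu_t-\nu_{t+1}=\big\langle\Pi_t\,\big((J_X-W^\ell)\otimes I\big)\,U\big\rangle\qquad(0\le t<B).$$

Tensoring with $I$ changes neither $\omega$ nor $\kappa$. By (4) and (6), the function $\mu\nu_t-\nu_{t+1}$ has cost at most $C_1C_0\delta^\ell$. Each of $1$, $\mu=\langle U\rangle$ and $\nu_B$ has cost at most $C_1$. Since $\nu_0=1$, we have the telescoping identity

$$\mu^B=\nu_B+\sum_{t=0}^{B-1}\mu^{B-1-t}(\mu\nu_t-\nu_{t+1}). \tag{7}$$

By (5), this expands $\mu^B$ at cost at most $2C_1$. Writing $k=B\lfloor k/B\rfloor+(k\bmod B)$, we expand $\mu^k$ at cost at most $C_1^B(2C_1)^{k/B}$.

Now $p(g)=\sum_kc_k\rho_0^k\mu^k$, and $|c_k\rho_0^k|\le M\rho_0^{-k}$. So $p(g)$ has an expansion of cost at most

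$$\Gamma:=M^{1-\beta}C_1^B\sum_{k\ge0}\Big(\frac{(2C_1)^{1/B}}{\rho_0^{1-\beta}}\Big)^k=O(M^{1-\beta}),$$

where the series converges by (5).

**Step 4: truncation.** Put $\tau=(\varepsilon/\Gamma)^{1/\beta}$. Keep the blocks with $\omega\ge\tau\kappa$, and let $\hat f$ be the sum of $\langle D\rangle$ over the kept blocks. The sum over all blocks is $p(g)$, and $|\langle D\rangle|\le\omega$. Hence

$$|p(g)-\hat f|\le\sum_{\omega<\tau\kappa}\omega\le\tau^\beta\sum\omega^{1-\beta}\kappa^\beta\le\varepsilon.$$

Each $\langle D\rangle$ has at most $|Y|\kappa$ terms. Since $(1-\beta)/\beta=\alpha$,

$$\sum_{\omega\ge\tau\kappa}\kappa\le\tau^{\beta-1}\sum\omega^{1-\beta}\kappa^\beta\le\Gamma^{1/\beta}\varepsilon^{-\alpha}=O\big((M/\varepsilon)^\alpha\big). \tag{8}$$

So $\hat f$ has $O(N(M/\varepsilon)^\alpha)$ terms. Every term arising from $\mu^k$ is a multiple of a product of $k$ labels.

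**Step 5: running time.** A block is specified by a degree $k\le L$, a choice of summand in each use of (7), and the indices $j$ of its $O(L+1)$ factors $D_j$. By (8), the indices of a kept block sum to $O(\log(2M/\varepsilon))$. There are thus $2^{O(L)}\operatorname{poly}(M/\varepsilon)$ candidates to test. For each kept block, we list its terms by following the corresponding walks from every starting state. Multiplying out one term takes $O(n(L+1))$ operations. ∎

### C Proof of Theorem 2

Let $E$ be a real matrix indexed by $\{-1,1\}^N\times\{-1,1\}^N$, and let $\|E\|_\infty$ be its largest absolute entry. With $\mathbf a,\mathbf b$ independent and uniform, define

$$\widehat E(S,S')=\mathbb E\Big[E(\mathbf a,\mathbf b)\prod_{j\in S}a_j\prod_{j\in S'}b_j\Big],$$

$$q_E(\zeta)=\sum_{S\subseteq[N]}\widehat E(S,S)\zeta^{|S|}=\mathbb E\Big[E(\mathbf a,\mathbf b)\prod_{j=1}^N(1+\zeta a_jb_j)\Big].$$

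The matrix $\widehat E$ has the same rank as $E$. By Parseval's identity, $\|\widehat E\|_F\le\|E\|_\infty$.

**Lemma 3.** *If $E$ has rank at most $R$, where $R\ge1$, then $|q_E|\le\|E\|_\infty R^{\vartheta/\pi}$ on $\mathcal L_\vartheta$ for every $\vartheta\le\pi/2$.*

*Proof.* For real $\zeta\in[-1,1]$, the product $\prod_j(1+\zeta a_jb_j)$ is a probability density, so $|q_E(\zeta)|\le\|E\|_\infty$. For complex $|\zeta|\le1$, the trace norm $\|\cdot\|_*$ gives

$$|q_E(\zeta)|\le\sum_S|\widehat E(S,S)|\le\|\widehat E\|_*\le\sqrt R\,\|\widehat E\|_F\le\sqrt R\,\|E\|_\infty.$$

Apply Hadamard's three-lines theorem to $q_E(\tanh(t/2))$ on the two strips $0\le\pm\operatorname{Im}t\le\pi/2$. It gives the bound $\|E\|_\infty(\sqrt R)^{2|\operatorname{Im}t|/\pi}$. ∎

Put $B_N=q_{K_N}$. For real $s\in[-1,1]$, we have $B_N(s)=\mathbb E[h(Z_N)]$, where $Z_N$ is the average of $N$ independent signs of mean $s$. So $B_N$ is the Bernstein polynomial of $h$, and $B_N\to h$ on $[-1,1]$. Fix $0<\vartheta<\min\{\pi/\alpha,\pi/2\}$.

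**Step 1: $B_N$ grows polynomially on the lens.** Let $E_k$ approximate $K_N$ within $2^{-k}$ and have rank at most $CN^A2^{k\alpha}$. We may assume $C\ge1$. Then $K_N=E_0+\sum_{k\ge1}(E_k-E_{k-1})$. By Lemma 3, on $\mathcal L_\vartheta$,

$$|B_N|\le(\|h\|_\infty+1)(CN^A)^{\vartheta/\pi}+\sum_{k\ge1}3\cdot2^{-k}\big(2CN^A2^{k\alpha}\big)^{\vartheta/\pi}=O(N^A). \tag{9}$$

The series converges because $\alpha\vartheta<\pi$.

We will use the following consequence of Fact 2 twice. Suppose that polynomials $Q_N$ are $O(N^A)$ on $\mathcal L_\vartheta$ and satisfy $|Q_N-h|=O(N^{-k})$ on an interval $I$. Then $|Q_{2N}-Q_N|=O(N^{A-(A+k)\varpi})$ on $\mathcal L_\vartheta$. Hence

$$Q_{2^j}\text{ converges locally uniformly on the open set }\{\varpi>A/(A+k)\}. \tag{10}$$

**Step 2: $h$ is analytic near the origin.** Let $I=[-\frac12,\frac12]$. By Asm. 1, $|h(t)-h(s)|=O(|t-s|)$ for $s\in I$ and $t\in[-1,1]$. Therefore $|B_N-h|=O(N^{-1/2})$ on $I$. By (9) and (10), $B_{2^j}$ converges uniformly on a complex neighborhood of $I$. The limit is a holomorphic extension of $h$.

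**Step 3: $h$ extends to the whole lens.** To overcome the factor $N^A$, we accelerate convergence by taking linear combinations of Bernstein polynomials, as in [6]. Let $I=[-\frac14,\frac14]$ and fix an integer $k\ge1$. By Step 2 and the boundedness of $h$,

$$h(t)=\sum_{i<2k}\frac{h^{(i)}(s)}{i!}(t-s)^i+O\big((t-s)^{2k}\big)$$

uniformly for $s\in I$ and $t\in[-1,1]$.

In the expansion of $\mathbb E[(Z_N-s)^i]$, only products in which no centered sign occurs exactly once contribute. So this moment is a polynomial in $s$ and $1/N$ that is divisible by $N^{-\lceil i/2\rceil}$. Taking expectations above, we get bounded functions $e_i$ with

$$B_N(s)=h(s)+\sum_{i=1}^{k-1}e_i(s)N^{-i}+O(N^{-k})\qquad\text{on }I.$$

Solving a Vandermonde system, choose $\eta_1,\dots,\eta_k$ with $\sum_j\eta_j=1$ and $\sum_j\eta_jj^{-i}=0$ for $1\le i<k$. Put $Q_N=\sum_j\eta_jB_{jN}$. Then $Q_N=O(N^A)$ on $\mathcal L_\vartheta$, and $|Q_N-h|=O(N^{-k})$ on $I$. Also $Q_N\to h$ on all of $[-1,1]$.

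Let $0<\lambda<1$. The closure of the convex set $\lambda\mathcal L_\vartheta$ is a compact subset of $\mathcal L_\vartheta$, so $\varpi$ has a positive minimum on it. For large $k$, (10) therefore gives a holomorphic function on $\lambda\mathcal L_\vartheta$ that agrees with $h$ on $(-\lambda,\lambda)$. By the identity theorem, these extensions are consistent as $\lambda\to1$. So $h$ extends to $\mathcal L_\vartheta$, which proves $\vartheta(h)\ge\min\{\pi/\alpha,\pi/2\}$.

**Step 4: exponents below 2.** The matrix $K_N$ is a symmetric function of the products $a_jb_j$. Hence $\widehat K_N$ is diagonal, and

$$\widehat K_N(S,S)=\gamma_{N,k}\Big/\binom Nk\qquad\text{for }|S|=k,$$

where $\gamma_{N,k}$ is the $k$-th coefficient of $B_N$. By Step 2, $\gamma_{N,k}\to h^{(k)}(0)/k!$ along $N=2^j$.

Fix $k\ge1$ with $h^{(k)}(0)\ne0$. Suppose that $E$ has rank at most $\frac12\binom Nk$. The principal submatrix of $\widehat E$ indexed by the $k$-sets then has a kernel of dimension at least $\frac12\binom Nk$. The corresponding submatrix of $\widehat K_N$ is a multiple of the identity. Therefore

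$$\|E-K_N\|_\infty^2\ge\|\widehat E-\widehat K_N\|_F^2\ge\frac{\gamma_{N,k}^2}{2\binom Nk}.$$

For large $N=2^j$, set $\varepsilon_N=\frac12|\gamma_{N,k}|\binom Nk^{-1/2}=\Theta(N^{-k/2})$. The inequality above gives

$$\tfrac12\tbinom Nk<\operatorname{rank}_{\varepsilon_N}K_N=O(N^{A+\alpha k/2}).$$

Hence $k(1-\alpha/2)\le A$. If $\alpha<2$, only finitely many derivatives of $h$ at $0$ are nonzero. Since $h$ is analytic on $(-1,1)$ and continuous on $[-1,1]$, it is a polynomial. ∎

### D Proof of Corollary 1

We follow the usual analysis of continuous greedy [5] and track the bias. Let $r\ge1$ be the rank of the matroid, and put

$$H=\max\{1,\|h\|_\infty\},\qquad T=\lceil r^2H/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{12rT}.$$

Compute an $\eta$-estimator of each $h\circ g_z$ by Thm. 1. Their average $\hat f$ under $P$ is an $\eta$-estimator of $f$.

Start from $\mathbf y_0=\mathbf 0$. At step $t$, let $\mathbf v_t$ be the indicator vector of a base maximizing $\langle\nabla\hat f(\mathbf y_t),\mathbf v\rangle$, and set $\mathbf y_{t+1}=\mathbf y_t+\mathbf v_t/T$. By monotonicity and submodularity, an optimal base $\mathbf v^*$ satisfies $\langle\nabla G(\mathbf y_t),\mathbf v^*\rangle\ge OPT-G(\mathbf y_t)$. The second derivatives of $G$ are at least $-H$. With (1), this gives

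$$G(\mathbf y_{t+1})\ge G(\mathbf y_t)+\frac{OPT-G(\mathbf y_t)-4r\eta}{T}-\frac{r^2H}{2T^2}.$$

Iterating, $G(\mathbf y_T)\ge(1-1/e)OPT-4r\eta-\varepsilon/2$.

The point $\mathbf y_T$ is an average of $T$ bases. Swap rounding [7] turns it into a base in at most $rT$ steps. Each step writes the current point as a convex combination of two points that differ along a direction $\mathbf e_i-\mathbf e_j$, and moves to one of them. Since $G$ is convex along such directions, one of the two moves does not decrease $G$. Choosing the move with the larger value of $\hat f$ therefore loses at most $2\eta$, by (1). The total loss is at most $\varepsilon/2+4r\eta+2rT\eta\le\varepsilon$. ∎
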